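\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}

\begin{document}

\title{A Short Proof of the Maximum Regret Formula for Treatment Choice with Binary Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This study revisits a theorem of Ishihara (2023): with binary outcomes and Lipschitz conditional means, the maximum regret of a kernel plug-in rule is the value of a two-dimensional optimization problem. We give a proof that needs no lemma. If the outcomes for all parameter values are generated from the same uniform variables, the worst-case parameters are worst for every realization of those variables, and one expectation yields the formula. The same argument applies to dependent outcomes and to simulated regret. Finally, we illustrate its scope with two examples that can be solved exactly.
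\end{abstract}

\section{Introduction}

This study concerns the worst-case performance of a rule that treats an individual when a kernel estimate of the conditional average treatment effect is non-negative. To choose the bandwidth by the minimax regret criterion \citep{manski2004,stoye2009}, a planner must maximize regret over the unknown conditional means. With $n$ binary outcomes, there are $n+2$ such means: one for each observation and two at the covariate value of interest. \citet{ishihara2023} shows that, under a Lipschitz restriction, only the last two need to be searched over. Each of the others can be set to the largest or smallest value that the restriction allows.

In this study, we give a simpler proof of that theorem. The original proof compares \emph{distributions} of the data. It changes the distribution of one observation at a time, and each change is justified by a lemma on first-order stochastic dominance for independent variables. We instead compare \emph{decisions}, holding the sampling noise fixed. Lowering the treated means and raising the control means can then only remove successes from the treated group and add successes to the control group. This cannot turn a decision against treatment into a decision for it. The resulting inequality covers all observations and both signs of the treatment effect at once.

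\citet{ishihara2023} is the closest earlier work, and both the theorem and the worst-case parameters are taken from it. These parameters are truncated versions of the extremal Lipschitz extensions that go back to \citet{mcshane1934}. \citet{isy2025} use the same parameters in regression discontinuity designs. Their Section 2.2 contains the feasibility check that we repeat below, and they obtain their Theorem 4.1, on worst-case rejection probabilities, from stochastic dominance between weighted sums of independent Bernoulli variables. \citet{ik2021} and \citet{yata2021} study related treatment choice problems with normally distributed data.

Generating Bernoulli variables from common uniform variables is the standard monotone coupling; see, for example, \citet[Theorem 2.1]{grimmett1999}. It even appears in \citet{ishihara2023}, in the simulation algorithm that follows the theorem, although not in the proof. We claim no novelty for this device. Our point is that using it from the start removes the stochastic dominance argument, and with it the need for independence. The proof below does not rely on any of the results cited here.

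Section 2 introduces the model. Section 3 states the theorem and compares the two proofs. Section 4 gives the examples, and Section 5 concludes. The complete proof is in Appendix 1.

\section{Settings}

Let $d=1$ denote the treated group and $d=0$ the control group. Group $d$ has $n_d$ members with non-random covariates $X_{d,1},\ldots,X_{d,n_d}\in\mathbb{R}^{k}$, and $n\equiv n_1+n_0$. The planner observes $\mathbf{D}\equiv(\bm{Y}_1,\bm{Y}_0)$, where $\bm{Y}_d\equiv(Y_{d,1},\ldots,Y_{d,n_d})'$ and the outcomes $Y_{d,i}\sim Ber(p_{d,i})$ are independent.

The decision concerns individuals with a given covariate value, which we normalize to $X_{1,0}=X_{0,0}\equiv 0$. Their success probability under treatment status $d$ is $p_{d,0}$. Write $\bm{p}_d\equiv(p_{d,0},\ldots,p_{d,n_d})'$. For a known constant $C>0$, the parameter $\bm{p}\equiv(\bm{p}_1,\bm{p}_0)$ lies in $\mathcal{P}\equiv\mathcal{P}_1\times\mathcal{P}_0$, where
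\begin{equation}
\mathcal{P}_d\equiv\left\{\bm{p}_d\in[0,1]^{n_d+1}: |p_{d,i}-p_{d,j}|\le C\|X_{d,i}-X_{d,j}\| \ \text{for } 0\le i,j\le n_d\right\}. \label{space}
\end{equation}
Inequalities between vectors, and monotonicity in a vector argument, are understood componentwise.

\section{Main Results}

\subsection{Welfare and regret}

Choosing treatment status $d$ yields welfare $p_{d,0}$. Put $\tau\equiv p_{1,0}-p_{0,0}$, $\tau_+\equiv\max\{\tau,0\}$, and $\tau_-\equiv\max\{-\tau,0\}$. Relative to the better choice, the planner loses $\tau_+$ by not treating and $\tau_-$ by treating. The regret of a rule $\hat{\delta}(\mathbf{D})\in\{0,1\}$ is therefore
\begin{equation}
R(\bm{p},\hat{\delta})=\tau_+\left(1-E_{\bm{p}}[\hat{\delta}(\mathbf{D})]\right)+\tau_-\,E_{\bm{p}}[\hat{\delta}(\mathbf{D})], \label{regret}
\end{equation}
where $E_{\bm{p}}$ denotes expectation under $\bm{p}$. We use the class of rules in \citet{ishihara2023}.

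\begin{Assumption}\label{ass:class}
The kernel $K:\mathbb{R}^k\to\mathbb{R}$ is non-negative, and $\mathcal{D}$ consists of the rules
\begin{equation}
\hat{\delta}_\theta(\mathbf{D})\equiv 1\left\{\frac{\sum_{i=1}^{n_1}K(X_{1,i}/\theta)Y_{1,i}}{\sum_{i=1}^{n_1}K(X_{1,i}/\theta)}\ \ge\ \frac{\sum_{i=1}^{n_0}K(X_{0,i}/\theta)Y_{0,i}}{\sum_{i=1}^{n_0}K(X_{0,i}/\theta)}\right\}, \label{rule}
\end{equation}
where $\theta>0$ is any bandwidth at which the two ratios are defined.
\end{Assumption}

\subsection{Maximum regret}

For $p\in[0,1]$, let $\tilde{\bm{p}}_d^{-}(p)$ and $\tilde{\bm{p}}_d^{+}(p)$ be the vectors with entries
\[
\tilde{p}_{d,i}^{-}(p)\equiv\max\{p-C\|X_{d,i}\|,0\},\qquad
\tilde{p}_{d,i}^{+}(p)\equiv\min\{p+C\|X_{d,i}\|,1\},
\]
for $i=0,\ldots,n_d$. Both entries equal $p$ when $i=0$. Define
\begin{align*}
\tilde{\bm{p}}^{-}(p_{1,0},p_{0,0})&\equiv\left(\tilde{\bm{p}}_1^{-}(p_{1,0}),\,\tilde{\bm{p}}_0^{+}(p_{0,0})\right),\\
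\tilde{\bm{p}}^{+}(p_{1,0},p_{0,0})&\equiv\left(\tilde{\bm{p}}_1^{+}(p_{1,0}),\,\tilde{\bm{p}}_0^{-}(p_{0,0})\right).
\end{align*}
The following is Theorem 1 of \citet{ishihara2023}.\footnote{All the maxima in (\ref{main}) are attained. Indeed, $\mathcal{P}$ is compact and $E_{\bm{p}}[\hat{\delta}_\theta(\mathbf{D})]$ is a polynomial in $\bm{p}$. Each objective on the right is continuous and non-negative on the corresponding closed triangle and vanishes on the edge $p_{1,0}=p_{0,0}$, so it has a maximizer off that edge.}

\begin{Theorem}\label{thm:main}
Suppose that Assumption \ref{ass:class} holds. Then every $\hat{\delta}_\theta\in\mathcal{D}$ satisfies
\begin{align}
\max_{\bm{p}\in\mathcal{P}}R(\bm{p},\hat{\delta}_\theta)
=\max\bigg[&\max_{p_{1,0}>p_{0,0}}(p_{1,0}-p_{0,0})\left(1-E_{\tilde{\bm{p}}^{-}(p_{1,0},p_{0,0})}[\hat{\delta}_\theta(\mathbf{D})]\right),\nonumber\\
&\max_{p_{1,0}<p_{0,0}}(p_{0,0}-p_{1,0})\,E_{\tilde{\bm{p}}^{+}(p_{1,0},p_{0,0})}[\hat{\delta}_\theta(\mathbf{D})]\bigg], \label{main}
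\end{align}
where $p_{1,0}$ and $p_{0,0}$ range over $[0,1]$.
\end{Theorem}

The proof in Appendix 1 writes $Y_{d,i}=1\{U_{d,i}\le p_{d,i}\}$, with the same uniform variables $\bm{U}\equiv(U_{d,i})$ for every $\bm{p}$. It rests on one fact. For given $p_{1,0}$, $p_{0,0}$, and $\bm{U}$, if the rule treats under $\tilde{\bm{p}}^{-}$ then it treats under $\bm{p}$, and if it treats under $\bm{p}$ then it treats under $\tilde{\bm{p}}^{+}$. Thus an adversary could do no better than $\tilde{\bm{p}}^{\pm}$ even if it saw $\bm{U}$ before choosing the remaining $n$ means.

Both proofs use the facts that $\tilde{\bm{p}}_d^{\pm}$ are feasible and that they bound $\bm{p}_d$. To pass from these bounds to regret, the original proof needs the following steps, some of which it leaves implicit:
\begin{itemize}
\item[\textbf{1.}] stochastic dominance between Bernoulli distributions, and the characterization of dominance by integrals of increasing functions;
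\item[\textbf{2.}] a lemma that extends this characterization to one coordinate of a product distribution by iterated integration;
\item[\textbf{3.}] $n$ successive applications of that lemma, with the direction reversed for the control group;
\item[\textbf{4.}] a repetition of the argument for the opposite sign of $\tau$.
\end{itemize}
Our proof replaces these steps with the pointwise inequality (\ref{sandwich}) and monotonicity of expectation. It also gives the following two extensions, for which the original lemma is not available because it requires a product distribution.

\begin{Remark}\label{rem:dep}
The distribution of $\bm{U}$ is used only to match the model of Section 2. Let $\bm{U}$ have any distribution on $(0,1)^n$ that does not depend on $\bm{p}$, and define $E_{\bm{p}}$ through $Y_{d,i}=1\{U_{d,i}\le p_{d,i}\}$. The same proof gives (\ref{main}), with suprema in place of maxima. If the marginals of $\bm{U}$ are uniform, this covers Bernoulli outcomes linked by an arbitrary fixed copula.
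\end{Remark}

\begin{Remark}\label{rem:sim}
In Remark \ref{rem:dep}, take the empirical distribution of $S$ simulated draws of $\bm{U}$. The right-hand side of (\ref{main}) is then the criterion that the algorithm of \citet[Section 3.2]{ishihara2023} minimizes over $\theta$. Hence, for every finite $S$, that criterion equals the supremum of the simulated regret over the whole of $\mathcal{P}$.
\end{Remark}

\section{Numerical Examples}

This section evaluates both sides of (\ref{main}) in two small designs with $k=1$ and $C=\theta=1$. The examples play no part in the proof.

In Design A, each group has one observation, at $X_{d,1}=1/4$, and $K(1/4)>0$. We compare independent outcomes with outcomes driven by a common uniform shock $U_{1,1}=U_{0,1}$. In Design B, each group has two observations, at $X_{d,1}=0$ and $X_{d,2}=1$, and the outcomes are independent. The kernel has $K(0)=2$ and $K(1)=-1$, so it violates Assumption \ref{ass:class}.

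\begin{table}[htb]
\caption{The two sides of (\ref{main})}\label{tab}
\begin{center}
\begin{tabular}{lcc}\hline
 & left-hand side & right-hand side\\ \hline\hline
Design A, independent outcomes & $361/768$ & $361/768$\\
Design A, common shock & $9/16$ & $9/16$\\
Design B & $1/4$ & $1/27$\\ \hline
\end{tabular}
\end{center}
\end{table}

Table \ref{tab} reports the exact values, which are derived in Appendix 2. In Design A, dependence raises the maximum regret from about $0.47$ to about $0.56$, but the formula remains valid. Design B shows that the formula can fail when a weight is negative. The condition $K\ge0$ in the proof therefore cannot be dropped.

\section{Conclusion}

This study proved the maximum regret formula of \citet{ishihara2023} by comparing decisions at a fixed realization of the sampling noise. The comparison replaces the stochastic dominance lemma and its repeated application with a single inequality. It also shows that the reduction to two parameters comes from the monotonicity of the rule and does not depend on the distribution of the noise.

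\clearpage
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix 1: Proof of Theorem \ref{thm:main}}

\begin{proof}
Let the $U_{d,i}$ be independent and uniform on $(0,1)$, and let $\Delta(\bm{p})$ be the decision (\ref{rule}) at the outcomes $Y_{d,i}=1\{U_{d,i}\le p_{d,i}\}$, so that $E[\Delta(\bm{p})]=E_{\bm{p}}[\hat{\delta}_\theta(\mathbf{D})]$. Since $K\ge0$, each realization of $\Delta(\bm{p})$ is non-decreasing in $\bm{p}_1$ and non-increasing in $\bm{p}_0$.

Take $\bm{p}\in\mathcal{P}$ and write $\tilde{\bm{p}}^{\pm}\equiv\tilde{\bm{p}}^{\pm}(p_{1,0},p_{0,0})$. Setting $j=0$ in (\ref{space}) gives $\tilde{\bm{p}}_d^{-}(p_{d,0})\le\bm{p}_d\le\tilde{\bm{p}}_d^{+}(p_{d,0})$, and hence
\begin{equation}
\Delta(\tilde{\bm{p}}^{-})\ \le\ \Delta(\bm{p})\ \le\ \Delta(\tilde{\bm{p}}^{+}). \label{sandwich}
\end{equation}
By (\ref{regret}), it follows that
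\[
R(\bm{p},\hat{\delta}_\theta)\ \le\ \tau_+\left(1-E[\Delta(\tilde{\bm{p}}^{-})]\right)+\tau_-\,E[\Delta(\tilde{\bm{p}}^{+})].
\]
At most one of $\tau_+$ and $\tau_-$ is non-zero, so this proves ``$\le$'' in (\ref{main}).

Conversely, $x\mapsto p\pm C\|x\|$ is $C$-Lipschitz by the triangle inequality, and truncation to $[0,1]$ does not increase distances. Thus $\tilde{\bm{p}}^{\pm}(p_{1,0},p_{0,0})\in\mathcal{P}$ for all $p_{1,0},p_{0,0}\in[0,1]$. Every value maximized on the right of (\ref{main}) is the regret at one of these points, which proves ``$\ge$''.
\end{proof}

\section*{Appendix 2: Derivation of Table \ref{tab}}

Write $a\equiv p_{1,0}$, $b\equiv p_{0,0}$, $t\equiv|a-b|$, and $z_+\equiv\max\{z,0\}$.

In Design A, the rule withholds treatment exactly when $(Y_{1,1},Y_{0,1})=(0,1)$. By Theorem \ref{thm:main} and Remark \ref{rem:dep}, it suffices to evaluate the right-hand side of (\ref{main}). With independent outcomes, the first objective is at most
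\[
t\,(5/4-a)(b+1/4)\ \le\ t\,(3/2-t)^2/4\ \le\ 1/8.
\]
The second objective is $t\{1-(3/4-a)_+(b-1/4)_+\}$, which is at most $1/4$ if $t\le1/4$. If $t\ge1/4$, both $3/4-a$ and $b-1/4$ are non-negative, and their product is $\frac34(t-\frac14)+a(1-b)$. For given $t$, the objective is therefore largest at $a=0$, where it equals $t(19/16-3t/4)$. The maximum is $361/768$, at $t=19/24$.

With a common shock, treatment is withheld with probability $(p_{0,1}-p_{1,1})_+$. The first objective is at most $t(1/2-t)_+\le1/16$. The second equals $t\{1-(t-1/2)_+\}$, whose maximum is $9/16$, at $t=3/4$.

In Design B, the restriction (\ref{space}) forces $p_{1,1}=a$ and $p_{0,1}=b$, and leaves $p_{1,2}$ and $p_{0,2}$ free in $[0,1]$. The rule is $1\{2(Y_{1,1}-Y_{0,1})\ge Y_{1,2}-Y_{0,2}\}$. We have $(Y_{1,2},Y_{0,2})=(0,1)$ under $\tilde{\bm{p}}^{-}$ and $(Y_{1,2},Y_{0,2})=(1,0)$ under $\tilde{\bm{p}}^{+}$. The two objectives are thus $(a-b)(1-a)b$ and $(b-a)a(1-b)$. Each is a product of three non-negative numbers with sum one, and each has maximum $1/27$.

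For the left-hand side, note that the rule always treats when $Y_{1,1}>Y_{0,1}$ and never treats when $Y_{1,1}<Y_{0,1}$. These events have probabilities $a(1-b)\ge a-b$ and $b(1-a)\ge b-a$. Hence the rule chooses correctly with probability at least $t$, and the regret is at most $t(1-t)\le1/4$. This bound is attained at $a=1/2$, $b=0$, $p_{1,2}=1$, and $p_{0,2}=0$.

\begin{thebibliography}{9}

\bibitem[Grimmett(1999)]{grimmett1999}
\textsc{Grimmett, G.} (1999): \emph{Percolation}, 2nd ed., Springer.

\bibitem[Ishihara(2023)]{ishihara2023}
\textsc{Ishihara, T.} (2023): ``Bandwidth selection for treatment choice with binary outcomes,'' \emph{The Japanese Economic Review}; arXiv:2308.14375.

\bibitem[Ishihara and Kitagawa(2021)]{ik2021}
\textsc{Ishihara, T. and T. Kitagawa} (2021): ``Evidence aggregation for treatment choice,'' arXiv:2108.06473.

\bibitem[Ishihara, Sawada, and Yata(2025)]{isy2025}
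\textsc{Ishihara, T., M. Sawada, and K. Yata} (2025): ``Optimal estimation for regression discontinuity design with binary outcomes,'' arXiv:2509.18857.

\bibitem[Manski(2004)]{manski2004}
\textsc{Manski, C. F.} (2004): ``Statistical treatment rules for heterogeneous populations,'' \emph{Econometrica}, 72, 1221--1246.

\bibitem[McShane(1934)]{mcshane1934}
\textsc{McShane, E. J.} (1934): ``Extension of range of functions,'' \emph{Bulletin of the American Mathematical Society}, 40, 837--842.

\bibitem[Stoye(2009)]{stoye2009}
\textsc{Stoye, J.} (2009): ``Minimax regret treatment choice with finite samples,'' \emph{Journal of Econometrics}, 151, 70--81.

\bibitem[Yata(2021)]{yata2021}
\textsc{Yata, K.} (2021): ``Optimal decision rules under partial identification,'' arXiv:2111.04926.

\end{thebibliography}

\end{document}
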